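# Sharp Limits of Private Aggregation for Gaussian Linear Model Personalization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the asymptotically optimal risk of user-level private model personalization when the server learns only through noisy sums of users' messages. Each of $n$ users holds $m$ samples of a linear regression problem with standard Gaussian features in $\mathbb R^d$. The regression vectors are drawn from a rotation-invariant law, with finite fourth moment, on an unknown $k$-dimensional subspace. We fix $k$ and the label noise $\sigma>0$, and let $d\to\infty$ with $\mathrm{polylog}(d)\le m\le d^{1/5}$. The privacy parameter $\mu\ge1/d$ tends to zero and is accounted by adding $\chi^2$-divergences over rounds.

For unit-norm regression vectors, the optimal excess risk converges to the solution $\mathcal R$ of
$$\sigma^2\Big(\frac1{\mathcal R}-1\Big)+\ln\frac1{\mathcal R}=\lim\frac{mn^2\mu^2}{d^2k^2}.$$
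The lower bound allows arbitrary messages, arbitrary additive noise and any number of adaptive rounds. A polynomial-time protocol comes arbitrarily close to it. For a trusted curator who publishes one output, the optimal risk solves the same equation without the logarithm.

## 1 Introduction

Users with little data can learn accurate personal models if they first agree on a good representation. Jain, Rush, Smith, Song and Thakurta [15] showed how to learn one under user-level differential privacy (DP). Their efficient algorithm, like most private federated algorithms, accesses the data through one primitive. The server broadcasts its state, each user computes a clipped message, and the server receives a noisy sum. We call this *private aggregation*.

Jain et al. warned of a negative feedback loop. Privacy noise damages the shared representation, which damages the personal models, which in turn supply worse information about the representation. They did not quantify the loop, and they left the optimal number of users open. Is the loop a defect of particular algorithms, or must every protocol pay for it?

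In their Gaussian model, and in the asymptotic regime described below, we show that every private aggregation protocol pays for it. We compute the cost exactly and show that a trusted curator avoids it.

### 1.1 Contributions

**Problem Setting:** An unknown $U\in\mathbb R^{d\times k}$ has orthonormal columns. User $j$ has a random *head* $v_j\in\mathbb R^k$ and observes $D_j=(X_j,y_j)$, where
$$y_j=X_jUv_j+\sigma z_j .$$
The entries of $X_j\in\mathbb R^{m\times d}$ and $z_j\in\mathbb R^m$ are independent standard Gaussians. She computes a predictor $\hat\theta_j\in\mathbb R^d$ from the public transcript and her own data.

**Measure of Accuracy:** We use the excess squared-loss risk, scaled so that the zero predictor has risk one:
$$\mathsf{Risk}=\sup_U\ \frac1{n\,\mathbb E\|v\|^2}\sum_{j}\mathbb E\|\hat\theta_j-Uv_j\|^2 .$$

**Theorem 1.1** (Informal version of Theorems 3.2 and 5.1)**.** *Fix $k$ and $\sigma>0$, and let the heads be uniform on the unit sphere. Let $d\to\infty$ with $(\ln d)^{20}\le m\le d^{1/5}$ and $1/d\le\mu\to0$, where privacy is measured as in Section 2. The number of users necessary and sufficient for a fixed risk $\mathcal R\in(0,1)$ is asymptotic to*
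$$\frac{dk}{\mu\sqrt m}\sqrt{\sigma^2\Big(\frac1{\mathcal R}-1\Big)+\ln\frac1{\mathcal R}}\quad\text{with private aggregation,}$$
$$\frac{dk}{\mu\sqrt m}\sqrt{\sigma^2\Big(\frac1{\mathcal R}-1\Big)}\quad\text{with a trusted curator.}$$

The formal theorems also cover the Gaussian heads of [15].

**The Feedback Loop:** When the public model has error $\mathcal R$, a user's residuals have variance $\sigma^2+\mathcal R$. Her message has bounded size, so a larger residual leaves less room for signal. The precision $1/\mathcal R$ therefore grows at a rate proportional to $1/(\sigma^2+\mathcal R)$ per unit of privacy budget. Integrating gives the logarithm.

The effect can be large. For $\sigma=\mathcal R=0.1$, aggregation needs about five times as many users as a curator. The ratio is unbounded as $\sigma$ decreases.

**Lower Bound Technique:** A user's data carry Fisher information of order $m/\sigma^2$ per direction however poor the public model is. Standard fingerprinting uses this quantity, so it yields only the curator's curve. We show that a *publicly chosen* query extracts at most about $m/(\sigma^2+\mathcal R)$, outside a few exceptional directions. We reveal those directions to an auxiliary observer and run a fingerprinting argument that follows the protocol through time.

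### 1.2 Related Work

**Personalization Frameworks:** The efficient algorithm of [15] needs on the order of $d^{3/2}/\varepsilon$ users for fixed $k$. Snedeker, Zhou and Bassily [19] improve its error and allow sub-Gaussian features, but their initialization has the same dependence on $d$. In our regime, the optimal number of users is smaller by a factor of about $\sqrt{dm}$. Aliakbarpour et al. [1] separate several notions of private personalization, all with a trusted curator.

**Privacy:** Sharp high-dimensional risk formulas are known for particular private regression algorithms [4, 13]. We know of no earlier formula of this kind with a matching converse over all interactive aggregation protocols. The closest non-private analogue is the optimality theory for first-order methods [8].

Our algorithms use familiar ideas: noisy power iteration [14], clipping that shrinks with the current error [3, 20], and propose-test-release [11]. The lower bound builds on fingerprinting and score attacks [6, 12, 7], and on Fisher-information bounds for distributed privacy [2]. Revealing side information to decorrelate a posterior is the pinning idea of [17, 18].

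### 1.3 Notation

The symbol $\|\cdot\|$ denotes the Euclidean, Frobenius or Hilbert–Schmidt norm. We write $\mathsf{clip}(a;c)=a\min\{1,c/\|a\|\}$ and set $0/0=0$. Limits are taken as $d\to\infty$. For random quantities, $o(1)$ means convergence to zero in probability. Constants may depend on $k$, $\sigma$, the head law, and the limit $\beta$ defined below.

## 2 Background on Privacy

**Billboard model:** As in [15], the transcript is public and each personal model stays with its owner.

**User-level privacy protection:** We compare an execution with one in which a single user is *silent*, meaning that she contributes zero. For the Gaussian mechanisms below, protecting against replacement of a user doubles $\mu$.

**Definition 2.1** (Private aggregation)**.** *A protocol has any finite number of rounds. In round $t$, based on the transcript so far, the server chooses a noise law $\Gamma_t$ on a Euclidean space and a possibly randomized map $\mathcal M_{t,j}$ for each user. It then observes*
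$$Y_t=\sum_j\mathcal M_{t,j}(D_j)+N_t,\qquad N_t\sim\Gamma_t,$$
*with fresh randomness. The cost to user $j$ is*
$$c_{t,j}^2=\sup_D\chi^2\big(\mathcal M_{t,j}(D)+N_t\,\big\|\,N_t\big).$$
*The protocol has budget $\mu$ if $\sum_tc_{t,j}^2\le\mu^2$ for every user and every transcript.*

As $\mu\to0$, this is the usual composition rule for Rényi DP of order two [16]. With standard Gaussian noise, a message of norm at most $c$ costs at most $e^{c^2}-1$. If it is sent only with probability $p$, it costs at most $p^2(e^{c^2}-1)$, which agrees with the asymptotic accounting for DP-SGD [5]. The definition thus includes the efficient algorithms of [15, 19], and DP-SGD on any architecture.

Suppose the noise is standard Gaussian and each user's preset squared clipping norms sum to at most $\mu^2$. Then the protocol is $\mu$-Gaussian DP ($\mu$-GDP) [10]. Hence it is $(\varepsilon,\delta)$-DP [9] with $\varepsilon=\mu^2/2+\mu\sqrt{2\ln(1/\delta)}$. Fixed $\varepsilon$ and vanishing $\delta$ correspond to $\mu\to0$.

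**Definition 2.2** (Trusted curator)**.** *A curator sees all the data and publishes one output. It has budget $\mu$ if, for every data set and user, the output laws with that user active and silent are each within total variation $e^{-\sqrt d}$ of a pair of laws satisfying $\mu$-GDP.*

## 3 Model Personalization via Private Aggregation

**Assumption 3.1.** *(i) The heads are i.i.d. copies of $v=r\omega$. Here $\omega$ is uniform on the unit sphere of $\mathbb R^k$, and $r>0$ is independent of $\omega$ with $\mathbb Er^4<\infty$. (ii) The rank $k$, the noise level $\sigma>0$ and the law of $r$ are fixed and known. (iii) As $d\to\infty$,*
$$(\ln d)^{20}\le m\le d^{1/5},\qquad \frac1d\le\mu\to0,\qquad \frac{mn^2\mu^2}{d^2k^2}\to\beta\in(0,\infty).$$

Define $g$ and $p_\beta$ by
$$g(p)=\bigg(\mathbb E\frac r{\sqrt{\sigma^2+r^2/p}}\bigg)^2,\qquad \int_1^{p_\beta}\frac{dp}{g(p)}=\beta .$$
The function $g$ increases to $g(\infty)=(\mathbb Er)^2/\sigma^2$. It is concave, because $r^2/(\sigma^2+r^2/p)$ is concave in $p$ and $(\mathbb E\sqrt f)^2=\inf\{\mathbb E[f/w]:w>0,\ \mathbb Ew=1\}$. In particular, it is Lipschitz on $[1,\infty)$.

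**Theorem 3.2** (Main Result. Optimal risk)**.** *Let Assumption 3.1 hold.*

1. *Every sequence of private aggregation protocols with budget $\mu$ has $\liminf\mathsf{Risk}\ge1/p_\beta$. This holds even if each user knows her own head.*
2. *For every $\eta>0$, some polynomial-time, $\mu$-GDP protocol with budget $\mu$ and $O(\log d)$ rounds has $\limsup\mathsf{Risk}\le1/p_\beta+\eta$.*

**Remark 1.** For $r=1$ we have $1/g(p)=\sigma^2+1/p$, which gives the first formula of Theorem 1.1.

**Remark 2.** For $k=1$, $r=1$ and known heads, part 1 is also a lower bound for ordinary user-level private linear regression.

The next two subsections give the protocol of part 2, with proofs in Appendix A. Section 4 treats part 1.

### 3.1 Learning the Embedding

The initialization in Section 3.2 uses $o(n)$ users and gives every remaining user an estimated head $\hat v_j$. The remaining users then run normalized noisy gradient descent, reusing all their samples in each round.

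**Algorithm 1** (parameter: an integer $T\ge2$)

1. Run Algorithm 2. Set $W_0=0$, $p_0=1$ and $c^2=\mu^2(T-1)/T^2$.
2. For $t=0,\dots,T-1$:
   - Each remaining user computes $e_j=y_j-X_jW_t\hat v_j$ and sends $c\,q_j(W_t)$, where
   $$q_j(W_t)=\mathsf{clip}\bigg(\frac{X_j^\top e_j\hat v_j^\top}{\sqrt d\,\|e_j\|\,\|\hat v_j\|};1\bigg).$$
   - The server receives $Y_t$, the sum plus standard Gaussian noise. It sets
   $$\delta_t=\beta\frac{T-1}{T^2}g(p_t),\qquad p_{t+1}=p_t+\delta_t,\qquad W_{t+1}=W_t+\frac{\sqrt{\delta_t}}{p_{t+1}\sqrt d}Y_t .$$
3. Each remaining user outputs $\mathsf{clip}(W_T\hat v_j;3\|y_j\|/\sqrt m)$. The other users output zero.

**Lemma 3.3** (Privacy guarantee)**.** *For fixed $T$ and small enough $\mu$, Algorithm 1 is $\mu$-GDP and has budget $\mu$.*

**Lemma 3.4** (Utility guarantee)**.** *Under Assumption 3.1, for fixed $T$, its risk converges to $1/p_T$. Moreover, $p_T\to p_\beta$ as $T\to\infty$.*

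### 3.2 Initialization Algorithm

The initialization alternates a one-bit local estimate with a pooled update.

**Algorithm 2.** Let $\ell=\lceil\ln d\rceil$. Each round uses $n_0=\lfloor n/\ell^2\rfloor$ fresh users and standard Gaussian noise.

1. Run $k$ independent chains. Each starts at a uniformly random unit vector $w$ and repeats the following $\ell$ times:
   - Each user splits her data into halves $(X',y')$ and $(X'',y'')$, and computes $\xi=\operatorname{sign}\langle X''w,y''\rangle$.
   - She sends $\frac\mu2\mathsf{clip}\big(\xi X'^\top y'/(2\sqrt d\|y'\|);1\big)$. The normalized noisy sum is the new $w$.
2. Let $V\in\mathbb R^{d\times k}$ hold the $k$ final vectors, and put $b_j=V^\top X_j^\top y_j/m$.
3. One more batch sends $\frac\mu2\mathsf{clip}(b_jb_j^\top/m;1)$. Symmetrize the noisy sum and multiply it by $2mk/(\mu n_0\mathbb Er^2)$ to obtain $H$. If $H$ is not positive definite, set $H=I$.
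4. Each remaining user sets $\hat v_j=H^{-1/2}b_j$.

**Lemma 3.5** (Head closeness)**.** *Under Assumption 3.1, there is an orthogonal matrix $O$, determined by $U$ and the transcript of Algorithm 2, such that $\hat v_j-O^\top v_j=o(1)$ for each remaining user.*

## 4 A Lower Bound for All Aggregation Protocols

Assumption 3.1 is in force throughout this section. Draw $U$ uniformly, fix the server's coins, and regard $v_j$ as part of $D_j$. The *score* of a user's data is
$$\Xi=\nabla_U\log p(y\mid X,v,U)=X^\top z\,v^\top/\sigma .$$
Write $\mathbb E_D$ for the expectation over a fresh user given $U$. The entries of $\Xi$ are orthogonal in $L^2$. Bessel's inequality therefore gives, for any Hilbert-space-valued $f$,
$$\|\mathbb E_D[\Xi\otimes f]\|^2\le\frac{m\,\mathbb Er^2}{k\sigma^2}\,\mathbb E_D\|f\|^2.\tag{1}$$

**An observer:** An observer watches the protocol without influencing it. She holds a subspace $S$, initially $\{0\}$, and knows the projection of $U$ onto $S$. To *probe* a known vector, she adds it to $S$ and learns the new projection.

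Let $U_\perp$ be the projection of $U$ onto $S^\perp$, and set
$$M=U_\perp^\top U_\perp,\qquad P=\operatorname{tr}(M^{-1})/k .$$
She knows both quantities, since $U^\top U=I$. Let $\Pi$ be the projector onto $(S+\operatorname{span}U)^\perp$. Her *record* is everything she has seen, and $\pi$ is the law of $U$ given the record.

**Hints:** Put $h=m^{1/10}$, $\zeta=1/(mh)$ and $\lambda=2m^2h^2$. Call $U$ *generic* if
$$\pi\{U':\|U_\perp^\top U'_\perp\|>\zeta\}\le e^{-mh}.$$
Call $\pi$ *spread* if it gives mass at most $1/h$ to non-generic points.

A *hint* is a sample $U'$ whose density with respect to $\pi$ is proportional to $\exp(\lambda\|U_\perp^\top U'_\perp\|)$. The observer receives $U'$ and probes its columns. Before each round, she takes hints until $\pi$ is spread or she has used $\lceil m^2h^4\rceil$ hints in total.

After the last round, we apply one fixed user's output rule to the data of $m$ fresh *test users*. The observer receives the resulting predictors and probes them. Altogether she makes $o(d)$ probes.

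**Lemma 4.1** (Few hints suffice)**.** *With probability $1-o(1)$, $\pi$ is spread at the start of every round.*

The next lemma expresses the feedback loop.

**Lemma 4.2** (Information in a public query)**.** *Suppose $\pi$ is spread. Let $q$ be a function of one user's data, determined by the record, with values in the unit ball of a Hilbert space. Then, uniformly in $\pi$ and $q$,*
$$\mathbb E_{U\sim\pi}\|\mathbb E_D[\Pi\Xi\otimes q]\|^2\le\frac mk\big(g(P)+o(1)\big).$$

To compare protocols with different schedules, define the clock
$$s_t=\frac1{n\mu^2}\sum_{t'\le t}\sum_jc_{t',j}^2\in[0,1].$$
For $s\in[0,1]$, the *probes up to $s$* are those made before the first round with $s_t>s$. If there is no such round, they are all the probes. Let $P(s)$ be the value of $P$ after them.

**Lemma 4.3** (Precision forces correlation)**.** *Fix $K>1$. One can assign to each probe $i$ a matrix $\psi_i$ and a number $Q_i\ge\|\psi_i\|^2$, determined by $U$ and the record at that probe, with the following properties. Let $\Psi$ and $Q$ be their sums over the probes up to $s$.*

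1. *The columns of $\psi_i$ lie in the range of $\Pi$ before probe $i$, and in its kernel afterwards. In particular, $\|\Psi\|^2\le Q$.*
2. *$k(\min\{P(s),K\}-1)\le Q\le2kK$.*
3. *$d\,\mathbb EQ\le\sum_j\mathbb E\langle\Xi_j,\Psi\rangle+o(d)$, uniformly in $s$.*

**Lemma 4.4** (Privacy limits correlation)**.** *For fixed $K$, uniformly in $s$,*
$$\frac1d\sum_j\mathbb E\langle\Xi_j,\Psi\rangle\le\Big(\mathbb EQ\cdot k\beta\int_0^s\mathbb Eg(P(x))\,dx\Big)^{1/2}+o(1).$$

Together, the last two lemmas give the integral form of $p'\le\beta g(p)$. Appendix B proves the four lemmas and deduces part 1 of Theorem 3.2.

## 5 Model Personalization with a Trusted Curator

A curator can compute residuals against an accurate model that it never publishes. This removes the loop, replacing $g(p)$ by $g(\infty)$.

**Theorem 5.1** (Optimal risk of a curator)**.** *Let Assumption 3.1 hold, and put $p^*=1+\beta(\mathbb Er)^2/\sigma^2$. Every sequence of curators with budget $\mu$ has $\liminf\mathsf{Risk}\ge1/p^*$. For every $\eta>0$, some such sequence has $\limsup\mathsf{Risk}\le1/p^*+\eta$.*

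The proof is in Appendix C. We make no claim about this curator's running time.

**Comparison to Theorem 3.2:** Since $g(p)<g(\infty)$ for all finite $p$, we have $p_\beta<p^*$ for every $\beta>0$. Private aggregation is therefore strictly weaker at every point of the curve.

## 6 Conclusion

Under Assumption 3.1, the feedback loop anticipated in [15] cannot be avoided by private aggregation. Its cost is given by an explicit integral, and normalized noisy gradient descent with a suitable initialization is asymptotically optimal.

**Limitations and Future Directions:** The results are asymptotic. They assume Gaussian features, fixed rank, positive label noise and rotation-invariant heads. We expect the formula to persist for larger $m=o(d)$, but our proof does not show this. Bounded $m$ and non-vanishing $\mu$ are also open. Theorem 3.2 does not cover accounting in which a user's charge depends on her data, or mechanisms whose privacy relies on noise correlated across rounds.

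## A Missing Proofs from Section 3

Assumption 3.1 gives $n\mu=\Theta(d/\sqrt m)$, $n=O(d^2)$ and $nm/d\to\infty$. By the Gaussian operator-norm bound and a union bound,
$$\max_j\|X_j\|_{\rm op}\le(1+o(1))\sqrt d.\tag{2}$$

### A.1 Proof of Lemma 3.3

A user in Algorithm 2 sends one message of norm at most $\mu/2$. Every other user sends $T$ messages of norm at most $c$, and $Tc^2=(1-1/T)\mu^2$. Gaussian composition gives $\mu$-GDP. The budget claim follows from $e^x-1=(1+o(1))x$ as $x\to0$. ∎

### A.2 Proof of Lemma 3.5

By (2), we may ignore the clipping in step 1.

**One round.** Put $a=U^\top w$, $\rho=\|a\|$ and $\tau^2=\sigma^2+r^2$. Given $v$ and $y'$,
$$\frac{X'^\top y'}{\|y'\|}\sim\mathcal N\Big(\frac{\|y'\|}{\tau^2}Uv,\ I-\frac{Uvv^\top U^\top}{\tau^2}\Big),$$
and likewise for the other half. Hence $\mathbb E[\xi\mid v]$ has the sign of $\langle v,a\rangle$ and magnitude $\Omega(\min\{1,\sqrt m|\langle v,a\rangle|/\tau\})$.

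The halves are independent given $v$. So the mean of $\xi X'^\top y'/(2\sqrt d\|y'\|)$ lies in $\operatorname{span}U$, and its inner product with $Ua/\rho$ is $\Omega(\sqrt{m/d}\,\min\{1,\sqrt m\rho\})$. The second moment of this vector is $O(m/d)$ inside $\operatorname{span}U$ and $O(1)$ overall.

Divide the noisy sum by $\sqrt d$. The result has three parts:

- Its mean lies in $\operatorname{span}U$ and has norm $\Omega(\ell^{-2}\min\{1,\sqrt m\rho\})$.
- Its fluctuation inside $\operatorname{span}U$ has second moment $O(n_0\mu^2m/d^2+1/d)=O(\sqrt m/d)$.
- Outside $\operatorname{span}U$, the sampling error has second moment $O(n_0\mu^2/d)=O(m^{-1/2})$. The Gaussian noise has norm at most $2$, except with probability $e^{-\Omega(d)}$.

Suppose $\rho\ge1/(\ell\sqrt d)$. By Chebyshev's inequality, except with probability $O(\ell^6/\sqrt m)$, the new overlap is at least
$$c_0\ell^{-2}\min\{1,\sqrt m\rho\}\ge\min\{c_0\ell^{-2},3\rho\}$$
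for a constant $c_0>0$.

**All rounds.** The random start has $\rho\ge1/(\ell\sqrt d)$ with probability $1-o(1)$, and $\ell^7/\sqrt m\to0$. So with probability $1-o(1)$, every chain ends with $\rho\ge c_0\ell^{-2}$.

The chains are independent given $U$, and by symmetry each final $U^\top w$ has a uniform direction in $\mathbb R^k$. Thus $A=V^\top U$ has least singular value at least $\ell^{-3}$, with probability $1-o(1)$.

**Whitening.** Given $V$, a fresh user has
$$\mathbb E[b\mid v]=Av,\qquad\mathbb E\|b-Av\|^2=O(1/m),\qquad\mathbb E\|b\|^4=O(1).$$
So $\mathbb Ebb^\top=(\mathbb Er^2/k)AA^\top+O(1/m)$. In step 3, the clipping bias is $O(1/m)$. The sampling and privacy errors have root mean squares $O(n_0^{-1/2})$ and $O(m/(n_0\mu))$, both of which are $O(1/m)$.

Therefore $H=AA^\top+o(\ell^{-6})$, and $H^{-1/2}A=O^\top+o(1)$ for an orthogonal $O$. Finally, $H^{-1/2}(b_j-Av_j)$ has size $O(\ell^3/\sqrt m)=o(1)$ in probability. ∎

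The remaining users are independent of the initialization. In analysing the algorithms, we may therefore replace $(U,v_j)$ by $(UO,O^\top v_j)$ and assume $\hat v_j=v_j+o(1)$.

### A.3 Proof of Lemma 3.4

**Lemma A.1.** *Uniformly over $\|W\|\le3\sqrt k$,*
$$\frac1{n\sqrt{m/d}}\sum_jq_j(W)=\mathbb E_v\frac{(U-W)v\,\omega^\top}{\sqrt{\sigma^2+\|(U-W)v\|^2}}+o(1).$$

*Proof.* Let $\Sigma_j=[X_j,z_j]^\top[X_j,z_j]/m$. Then
$$\sup_{\|a\|,\|b\|\le1}\frac1n\sum_j|a^\top(\Sigma_j-I)b|=\max_{\epsilon\in\{\pm1\}^n}\Big\|\frac1n\sum_j\epsilon_j(\Sigma_j-I)\Big\|_{\rm op}=o(1).\tag{3}$$
Indeed, Bernstein's inequality, with a union bound over the signs and a $1/4$-net of the sphere, bounds the middle term by $O(\sqrt{(d+n)/(nm)})$ with probability $1-o(1)$.

Fix $\eta>0$, and take any $W$ and any $\Delta$ with $\|\Delta\|=1$. Apply (3) to the columns of $U,W,\Delta$ and to the last coordinate vector. By Markov's inequality, all but $\eta n$ users are *typical*, in the following sense:

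- $r_j\in[1/C_\eta,C_\eta]$ for a constant $C_\eta$, and $\hat v_j=v_j+o(1)$;
- $\Sigma_j$ preserves the inner products among these $3k+1$ vectors up to $o(1)$.

For a typical user, (2) gives
$$\sqrt{d/m}\,\langle q_j(W),\Delta\rangle=\frac{\langle\Delta\omega_j,(U-W)v_j\rangle}{\sqrt{\sigma^2+\|(U-W)v_j\|^2}}+o(1).$$
For any user, the left side is at most $\|X_j\Delta\|/\sqrt m$ in magnitude. By (3), the mean square of this bound over users is at most $1+o(1)$. So atypical users contribute $O(\sqrt\eta)$ to the average.

The main term on the right is bounded by one. It depends continuously on the $k\times k$ matrices $\Delta^\top(U-W)$ and $(U-W)^\top(U-W)$, which range over a compact set. Apply the uniform law of large numbers and let $\eta\to0$. ∎

We show by induction that $(U-W_t)^\top(U-W_t)=I/p_t+o(1)$. This is clear for $t=0$. Given it at time $t$, the expectation in Lemma A.1 equals $\sqrt{g(p_t)}(U-W_t)/k+o(1)$. Thus
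$$Y_t/\sqrt d=\sqrt{\delta_t}(U-W_t)+N_t/\sqrt d+o(1),$$
$$U-W_{t+1}=\frac{p_t}{p_{t+1}}(U-W_t)-\frac{\sqrt{\delta_t}}{p_{t+1}}\frac{N_t}{\sqrt d}+o(1).$$
The Gaussian matrix $N_t$ is independent of $W_t$. So the new Gram matrix is $(p_t+\delta_t)I/p_{t+1}^2+o(1)=I/p_{t+1}+o(1)$.

A remaining user's loss is therefore $r_j^2/p_T+o(1)$, and her final clipping is inactive with probability $1-o(1)$. Her loss is always at most $(r_j+3\|y_j\|/\sqrt m)^2$, which is bounded in $L^2$. Hence the expectations converge as well.

Finally, $(p_t)$ is the Euler scheme for $p'=\beta g(p)$, $p(0)=1$, on $[0,1-1/T]$. So $p_T\to p_\beta$. This proves the lemma, and with it part 2 of Theorem 3.2. ∎

## B Missing Proofs from Section 4

### B.1 Proof of Lemma 4.1

Suppose $U$ is non-generic. The unnormalized hint density gives weight at least $e^{-mh+\lambda\zeta}=e^{mh}$ to overlaps above $\zeta$. It gives weight at most $e^{\lambda\zeta/2}=e^{mh}$ to overlaps below $\zeta/2$. So $\|U_\perp^\top U'_\perp\|\ge\zeta/2$ with probability at least $1/2$.

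Since $\|U'_\perp\|_{\rm op}\le1$, probing the hint lowers $\operatorname{tr}M$ by at least $\|U_\perp^\top U'_\perp\|^2$. Hints are taken only when $\pi$ is not spread. Each therefore lowers $\operatorname{tr}M$ by at least $\zeta^2/(8h)$ in conditional expectation.

As $0\le\operatorname{tr}M\le k$, the expected number of hints is at most $8km^2h^3$. By Markov's inequality, the cap is reached with probability at most $8k/h$. ∎

### B.2 Proof of Lemma 4.2

**A fixed head.** Fix $v$, and put $u=U_\perp v$ and $\tau^2=\sigma^2+v^\top Mv$. Under $\pi$, the norm of $u$ is constant. Let
$$G_v(U)=\mathbb E\big[q\otimes\Pi X^\top z/\sigma\mid v,U\big],$$
viewed as an operator from $\mathbb R^d$ to the Hilbert space. Bessel's inequality gives $\|G_v\|^2\le m/\sigma^2$. We claim that
$$\mathbb E_\pi\|G_v\|^2\le m\big(\tau^{-2}+\eta_d(r)\big),\tag{4}$$
where $0\le\eta_d(r)\le\sigma^{-2}$ depends only on $d$ and $r$, and tends to zero for each fixed $r$. Constants in the proof of (4) may depend on $r$.

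Subtract the known vector $X(U-U_\perp)v$ from $y$, leaving $\tilde y=Xu+\sigma z$. Let $\nu$ be the law under which $X$ is standard Gaussian and $\tilde y\sim\mathcal N(0,\tau^2I)$ is independent of $X$. Let $L_u$ be the likelihood ratio of the true law to $\nu$. Then $G_v=\mathbb E_\nu[q\otimes\Pi\nabla L_u]$.

Let $\mathsf h_i$ be the orthonormal Hermite polynomials. By Mehler's formula, the likelihood ratio of one sample is
$$\sum_{i\ge0}(\|u\|/\tau)^i\,\mathsf h_i(\tilde y/\tau)\,\mathsf h_i(\langle x,u\rangle/\|u\|).$$
Consequently, when $\|u'\|=\|u\|$,
$$\mathbb E_\nu[L_uL_{u'}]=\phi(\langle u,u'\rangle/\tau^2),\qquad\phi(t)=(1-t)^{-m}.\tag{5}$$

Let $B=G_v(U)\mathbf 1\{U\text{ generic}\}$ and $J=\mathbb E_\pi\|B\|^2$. Then $J=\mathbb E_\nu\langle q,\mathbb E_\pi[B\nabla L_u]\rangle$. The rows of $B$ are orthogonal to $u$, so we may differentiate (5) along them. Let primes denote an independent draw from $\pi$, and put $t=\langle u,u'\rangle/\tau^2$. Cauchy–Schwarz gives
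$$J^2\le\mathbb E_\nu\|\mathbb E_\pi[B\nabla L_u]\|^2=\mathbb E_{\pi\times\pi}\Big[\frac{\phi'(t)}{\tau^2}\langle B,B'\rangle+\frac{\phi''(t)}{\tau^4}\langle Bu',B'u\rangle\Big].\tag{6}$$

We always have $1-t\ge\sigma^2/\tau^2$, so the integrand is at most $e^{O(m)}(\|B\|^2+\|B'\|^2)$. Since $B$ vanishes at non-generic points, the pairs with $\|U_\perp^\top U'_\perp\|>\zeta$ contribute at most $e^{O(m)-mh}J$.

For the other pairs, $|t|=O(\zeta)=o(1/m)$. So $\phi'(t)=(1+o(1))m$ and $\phi''(t)=O(m^2)$. The first term of (6) then contributes at most $(1+o(1))mJ/\tau^2$.

For the second term, let $C=\mathbb E_\pi[uu^\top\mathbf 1\{U\text{ generic}\}]$. Then $\|C\|^2\le r^4(\zeta^2+e^{-mh})$. The product $\langle Bu',B'u\rangle$ vanishes unless both draws are generic, so
$$\mathbb E|\langle Bu',B'u\rangle|\le\mathbb E\big[\|Bu'\|^2\mathbf 1\{U'\text{ generic}\}\big]\le J\|C\|_{\rm op}=O(\zeta J).$$
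This term contributes $O(m^2\zeta J)=o(m)J$.

Hence $J\le m(\tau^{-2}+o(1))$. Non-generic points add at most $m/(\sigma^2h)$, which proves (4).

**Averaging over heads.** We have $\mathbb E_D[\Pi\Xi\otimes q]=\mathbb E_v[G_v\otimes v]$, up to the order of the factors. The functions $\sqrt k\,\omega_1,\dots,\sqrt k\,\omega_k$ are orthonormal. Minkowski's inequality in $r$ and Bessel's inequality in $\omega$ give
$$\big(\mathbb E_\pi\|\mathbb E_v[G_v\otimes v]\|^2\big)^{1/2}\le\sqrt{\frac mk}\ \mathbb E_r\Big[r\Big(\mathbb E_\omega\frac1{\sigma^2+r^2\omega^\top M\omega}+\eta_d(r)\Big)^{1/2}\Big].$$
Now $\omega^\top M\omega\ge1/(\omega^\top M^{-1}\omega)$ and $\mathbb E_\omega[\omega^\top M^{-1}\omega]=P$. By concavity of $p\mapsto1/(\sigma^2+r^2/p)$, the inner expectation is at most $1/(\sigma^2+r^2/P)$. Finally, $\mathbb E[r\sqrt{\eta_d(r)}]\to0$ by dominated convergence. ∎

### B.3 Proof of Lemma 4.3

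**Construction.** A probe of a vector already in $S$ is assigned zeros. Otherwise we may take the probed vector to be a unit vector $a\in S^\perp$. Using $M$ and $\Pi$ from before the probe, put
$$b=U_\perp^\top a,\qquad\gamma=b^\top M^{-1}b,\qquad\Delta=\frac{\|M^{-1}b\|^2}{1-\gamma},\qquad\psi^0=\frac{\Pi a\,(M^{-1}b)^\top}{1-\gamma}.$$
Since $\|\Pi a\|^2=1-\gamma$, we have $\|\psi^0\|^2=\Delta$. The probe replaces $M$ by $M-bb^\top$. By the Sherman–Morrison formula, it increases $\operatorname{tr}M^{-1}$ by exactly $\Delta$. Define
$$\alpha=\mathbf 1\{P\le K\}\min\{1,kK/\Delta\},\qquad\psi_i=\alpha\psi^0,\qquad Q_i=\alpha\Delta .$$

The probe removes the direction $\Pi a$ from the range of $\Pi$, which gives property 1. For property 2, note that $\alpha=1$ until a probe takes $P$ above $K$. That probe contributes $\min\{\Delta,kK\}$, and later probes contribute nothing.

**Divergence.** Regard $\psi^0$ as a vector field in $U_\perp\in(S^\perp)^k$, and let $d'=\dim S^\perp$. Directions whose columns lie in $\operatorname{span}U_\perp$ leave $\Pi$ unchanged, so they contribute nothing to the divergence.

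Take a unit vector $f$ in the range of $\Pi$ and a coordinate vector $\mathbf e_l\in\mathbb R^k$. In the direction $f\mathbf e_l^\top$,
$$\partial M=0,\qquad\partial b=\langle f,a\rangle\mathbf e_l,\qquad f^\top\partial(\Pi a)=-(M^{-1}b)_l .$$
Therefore
$$f^\top(\partial\psi^0)\mathbf e_l=-\frac{(M^{-1}b)_l^2}{1-\gamma}+\langle f,a\rangle^2\Big[\frac{(M^{-1})_{ll}}{1-\gamma}+\frac{2(M^{-1}b)_l^2}{(1-\gamma)^2}\Big].$$
Summing over $l$ and over an orthonormal basis of the range of $\Pi$ gives
$$\operatorname{div}\psi^0=-(d'-k-2)\Delta+\operatorname{tr}M^{-1}.$$

Along $\psi^0$ itself, $\partial M=0$ and $\partial b=M^{-1}b$. So $\partial\Delta=2b^\top M^{-3}b/(1-\gamma)+2\Delta^2\ge0$, and hence $\partial\alpha\le0$. It follows that
$$-\operatorname{div}\psi_i\ge(d'-k-2)Q_i-kK.\tag{7}$$

**Integration by parts.** Condition on the data of all users and test users, on the protocol's randomness, and on the record before the probe. Then $U_\perp$ has a density with respect to the rotation-invariant measure on $\{U_\perp^\top U_\perp=M\}$. This density is proportional to the product of the data likelihoods and the densities of the earlier hints.

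To see this, use induction. A hint multiplies the density by its own likelihood. A probe disintegrates the invariant measure into invariant measures on the smaller level sets. The same description shows that $M$ stays invertible almost surely.

The field $\psi_i$ is tangent to every level set of $U_\perp^\top U_\perp$ and is Lipschitz on each. The invariant measures are the conditionals of Lebesgue measure on these level sets. Integration by parts therefore gives
$$-\mathbb E\operatorname{div}\psi_i=\mathbb E\langle\nabla\log(\text{density}),\psi_i\rangle .$$
Whether probe $i$ is among those up to $s$ is known before it is made, so we may sum this identity over those probes. The right side has three parts:

- The real users contribute $\sum_j\mathbb E\langle\Xi_j,\Psi\rangle$.
- Each test user has $\mathbb E\|\Xi\|=O(\sqrt{dm})$, so together they contribute $O(m\sqrt{dm})=o(d)$.
- The log-density of a hint is $2\lambda$-Lipschitz in $U$. It is paired with a sum of later $\psi_i$, which has norm at most $\sqrt{2kK}$. All hints together contribute $O(\lambda m^2h^4)=O(m^{4.6})=o(d)$.

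There are $o(d)$ probes, $d'=d-o(d)$, and $Q$ is bounded. So (7) gives property 3. ∎

### B.4 Proof of Lemma 4.4

Fix a user $j$. Let $\mathbb E^0$ refer to the execution in which she is silent and the observer follows the same rules.

Write $1+q_t(D)$ for the density of $\mathcal M_{t,j}(D)+N_t$ with respect to $\Gamma_t$. Thus $q_t(D)\in L^2(\Gamma_t)$ has mean zero and norm at most $c_{t,j}$. Let $B_t$ be $Y_t$ minus the other users' messages.

Given $U$ and $D_j=D$, the real execution up to round $t$ has density
$$Z_t(D)=\prod_{t'\le t}\big(1+q_{t'}(D)(B_{t'})\big)$$
with respect to the silent one. Under $\mathbb E^0$, $Z_t(D)$ is a martingale and $Z_t(D)^2/\prod_{t'\le t}(1+c_{t',j}^2)$ is a supermartingale. By Doob's inequality,
$$\mathbb E^0\max_t(Z_t(D)-1)^2\le4(e^{\mu^2}-1).\tag{8}$$
In particular, the two executions are within total variation $O(\mu)$.

Let $F_t=\mathbb E_D[\Xi(D)Z_t(D)]$, a martingale under $\mathbb E^0$ with $F_0=0$. Let $t_i$ be the number of rounds completed before probe $i$. Let $\Pi_t$ and $P_t$ be the values of $\Pi$ and $P$ during round $t$. Changing measure, and then using property 1 of Lemma 4.3, we get
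$$\mathbb E\langle\Xi_j,\Psi\rangle=\mathbb E^0\sum_i\langle F_{t_i},\psi_i\rangle=\mathbb E^0\Big\langle\sum_{t:s_t\le s}\Pi_t(F_t-F_{t-1}),\ \Psi\Big\rangle .$$
The event $s_t\le s$ is known before round $t$, so the terms of the last sum are martingale differences. By Cauchy–Schwarz,
$$\mathbb E\langle\Xi_j,\Psi\rangle\le(\mathbb E^0Q)^{1/2}\Big(\mathbb E^0\sum_{t:s_t\le s}\|\mathbb E_D[\Pi_t\Xi\otimes Z_{t-1}q_t]\|^2\Big)^{1/2}.$$

By (1) and (8), replacing $Z_{t-1}$ by $1$ changes the second factor by $O(\mu^2\sqrt m)$. After this replacement the sum is always $O(\mu^2m)$, again by (1). Also $Q\le2kK$. So the total variation bound lets us return from $\mathbb E^0$ to $\mathbb E$.

Now apply Lemma 4.2 to $q_t/c_{t,j}$ in the rounds where $\pi$ is spread. In the other rounds use (1) and Lemma 4.1. This yields
$$\mathbb E\langle\Xi_j,\Psi\rangle\le\Big(\mathbb EQ\cdot\frac mk\,\mathbb E\sum_{t:s_t\le s}c_{t,j}^2\,g(P_t)\Big)^{1/2}+o(\mu\sqrt m).$$

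Sum over $j$ using Cauchy–Schwarz. Since $P(x)=P_t$ for $s_{t-1}\le x<s_t$,
$$\sum_{t:s_t\le s}\sum_jc_{t,j}^2\,g(P_t)\le n\mu^2\int_0^sg(P(x))\,dx .$$
The lemma follows from $n^2\mu^2m/(kd^2)\to k\beta$. ∎

### B.5 Proof of Theorem 3.2, Part 1

Put $p(s)=\mathbb E\min\{P(s),K\}$ and $\epsilon_K=g(\infty)-g(K)$. Lemmas 4.3 and 4.4, with the concavity of $g$, give
$$p(s)\le1+\frac{\mathbb EQ}k\le1+\beta\int_0^s\big(g(p(x))+\epsilon_K\big)\,dx+o(1).$$
Since $g$ is increasing and Lipschitz, Grönwall's inequality gives $p(1)\le p_\beta+O(\epsilon_K)+o(1)$.

It remains to pass from precision to risk. Let $j$ be the user whose output rule is applied to the test users. Write $v'_l$ and $\hat\theta'_l$ for their heads and predictors. At the end, $\hat\theta'_l\in S$, so
$$\operatorname{dist}(Uv'_l,\operatorname{span}\hat\theta'_l)^2\ge v_l'^\top Mv'_l .$$
The final $M$ depends on the test users. However, $\|M\|_{\rm op}\le1$, and $\frac1m\sum_lv'_lv_l'^\top\to(\mathbb Er^2/k)I$ in $L^1$. Also $\operatorname{tr}(M)/k\ge1/P$. Averaging over $l$ and using Jensen's inequality, we obtain
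$$\mathbb E\operatorname{dist}(Uv'_1,\operatorname{span}\hat\theta'_1)^2\ge\mathbb Er^2\cdot\mathbb E\frac1{P(1)}-o(1)\ge\mathbb Er^2\Big(\frac1{p(1)}-\frac1K\Big)-o(1).\tag{9}$$

Compare the joint law of $U$, the transcript and $D_j$ with the same law for a test user's data. Each is within total variation $O(\mu)$ of the version in which $j$ is silent. The squared distance in (9) is at most $r^2$, and $\mathbb Er^4<\infty$. So (9) also holds for user $j$ herself, and it bounds her loss from below.

The estimates are uniform in $j$, and the supremum over $U$ is at least the average. Let $d\to\infty$ and then $K\to\infty$. ∎

## C Missing Proofs from Section 5

### C.1 Upper Bound in Theorem 5.1

Run Algorithm 2. For each remaining user, define the convex, 1-Lipschitz function
$$f_j(W)=\frac{\|y_j-X_jW\hat v_j\|}{\|\hat v_j\|\max\{\sqrt d,\|X_j\|_{\rm op}\}},$$
with $f_j=0$ if she is silent or $\hat v_j=0$. Put $\Lambda=n\sqrt{m/d}=\Theta(\sqrt d/\mu)$. Let $\hat W$ be the minimum-norm minimizer of $F=\sum_jf_j/\Lambda$ over $\|W\|\le3\sqrt k$.

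Fix $0<\kappa<\mathbb Er/(k\sigma)$. Call a data set *unstable* if silencing or activating one user can move $\hat W$ by more than $1/(\kappa\Lambda)$. The curator proceeds as follows.

1. Count the silencings and activations needed to reach an unstable data set, capped at $n$. Add $\mathcal N(0,d^{0.2}/\mu^2)$ to the count.
2. If the result is below $d^{0.4}/\mu$, publish zero.
3. Otherwise publish $\hat W$ plus Gaussian noise of variance $1/(\kappa^2\Lambda^2\mu^2(1-d^{-0.2}))$ per entry.

**Privacy.** The users in Algorithm 2 are protected by post-processing. For any other user, condition on the initialization and consider two neighboring data sets. If their minimizers are within $1/(\kappa\Lambda)$, Gaussian composition gives $\mu$-GDP. Otherwise both are unstable, and each passes the test with probability at most $e^{-d^{0.6}/2}\le e^{-\sqrt d}$.

**Stability.** The computation in Lemma A.1, at $W=U$, gives $\nabla F(U)=o(1)$.

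Next let $\|W-U\|\le\eta_0$ and $\|\Delta\|=1$, and write $e=y-XW\hat v$. The second derivative of $\|e\|$ in the direction $\Delta$ is
$$\frac{\|X\Delta\hat v\|^2}{\|e\|}-\frac{\langle e,X\Delta\hat v\rangle^2}{\|e\|^3}.$$
For a user who is typical in the sense of Lemma A.1, it follows that
$$\sqrt{d/m}\ \partial^2_\Delta f_j(W)\ge\frac{\sigma^2r_j\|\Delta\omega_j\|^2}{(\sigma^2+\eta_0^2r_j^2)^{3/2}}-o(1).$$
The expectation of the main term tends to $\mathbb Er/(k\sigma)$ as $\eta_0\to0$. The other users' functions are convex. So for a small fixed $\eta_0$, with probability $1-o(1)$, $F$ is $\kappa$-strongly convex on the ball of radius $\eta_0$ around $U$. The typical terms are bounded, so this remains true after any $o(n)$ users are changed.

Changing at most $3d^{0.4}/\mu=o(n)$ users alters a subgradient at $U$ by $O(d^{-0.1})$. Every such data set therefore has its minimizer within $o(1)$ of $U$. By strong convexity, two neighboring ones have minimizers within $1/(\kappa\Lambda)$ of each other. So the count in step 1 is at least $2d^{0.4}/\mu$, and the test passes with probability $1-o(1)$.

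**Risk.** The published matrix is $U+o(1)$ plus independent noise whose Gram matrix tends to $I/(\beta k^2\kappa^2)$. Multiply it by $1-1/p$, where $p=1+\beta k^2\kappa^2$. The Gram matrix of the error then tends to $I/p$. Using the output rule of Algorithm 1, the risk tends to $1/p$, as in Appendix A.3. Let $\kappa$ increase to $\mathbb Er/(k\sigma)$. ∎

### C.2 Lower Bound in Theorem 5.1

Let the observer see the curator's output, take no hints, and make only the final probes. The proof of Lemma 4.3 did not use aggregation, so its conclusions hold for these probes.

A $\mu$-GDP pair has $\chi^2$-divergence at most $e^{\mu^2}-1$. Fix $U$ and all the data, and view $f=\langle\Xi_j,\Psi\rangle$ as a function of the output. Its means with $j$ active and with $j$ silent differ by at most
$$(1+o(1))\,\mu\,(\mathbb E^0f^2)^{1/2}+O\big(e^{-\sqrt d/2}\|\Xi_j\|\big).$$

When $j$ is silent, $\Psi$ is independent of $D_j$ given $U$. Given $\Psi$ and $r_j$, the variable $f$ then has mean zero and second moment $mr_j^2\|\Psi\|^2/(k\sigma^2)$. Also $\mathbb E^0Q=\mathbb EQ+o(1)$. Average using Jensen's inequality conditionally on $r_j$, and sum over the $n=O(d^2)$ users:
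$$\sum_j\mathbb E\langle\Xi_j,\Psi\rangle\le n\mu\,\frac{\mathbb Er}\sigma\sqrt{\frac{m\,\mathbb EQ}k}+o(d).$$
Lemma 4.3 now gives $\mathbb EQ\le k\beta(\mathbb Er)^2/\sigma^2+o(1)$. Hence $\mathbb E\min\{P,K\}\le p^*+o(1)$. The passage from precision to risk in Appendix B.5 completes the proof. ∎
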